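# Exact Polyhedral Solutions of Scalar Hyperbolic Conservation Laws: Density in Every Dimension and Mesh-Independent Bounds for the LSNN Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The least-squares neural network (LSNN) method of Cai, Chen and Liu measures the residual of a scalar conservation law by flux balances over control volumes. If bounded ReLU networks of a fixed size drive this residual to zero under mesh refinement, their limit is an exact weak solution with finitely many flat fronts. In one space dimension, front tracking supplies such solutions. This paper shows that they are dense in every dimension. Let the flux be continuous and not affine on a compact interval of states. Then every weak solution in a space-time box with values in that interval is an $L^2$ limit of exact weak solutions that are constant on finitely many polyhedra. Such solutions also generate every measure-valued solution supported in the interval.

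As a consequence, deep ReLU networks with $N$ parameters approximate any such weak solution of bounded variation with squared $L^2$ error $O(N^{-\gamma})$, where $\gamma>0$ depends only on the dimension. At the same time their residual, computed with exact surface integrals, is arbitrarily small on any given mesh. The effect of composite quadrature is also estimated. These are existence results: they do not address training, and the fronts need not be entropy admissible.

## 1. Introduction

Cai, Chen and Liu [2, 3] proposed to solve scalar hyperbolic conservation laws (HCLs) by least-squares fitting of a ReLU network. In [3] the residual is evaluated by a *discrete divergence operator*, the net flux out of a space-time control volume divided by its volume. The attraction of the method is that the network alone determines the number of unknowns, while the mesh serves only for integration. The analysis in [3] bounds the residual by a best-approximation term and by quadrature errors. It leaves open whether a network of fixed size can be close to a solution with shocks and also have a small residual on arbitrarily fine meshes.

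Ordinary approximation theory does not answer this question. A front of area $A$ that violates the Rankine–Hugoniot condition by $\rho$ contributes about $\rho^2A/h$ to the squared residual on a mesh of size $h$. Any fixed violation therefore dominates as $h\to0$. A network of fixed size has only finitely many flat fronts, and they must satisfy the jump condition *exactly* (Theorem 3.2). The question is thus one about the conservation law itself: are exact weak solutions with finitely many flat fronts dense?

For entropy solutions in one dimension, the answer is given by Dafermos' polygonal method [6], now called front tracking [10]. In several dimensions, front tracking is usually combined with dimensional splitting [10], which does not give weak solutions of the original equation. A direct construction must deal with interactions at edges and vertices, and already the two-dimensional Riemann problem can be very complicated [12]. Convex integration [13] produces many exact solutions; see [18] for scalar laws in one dimension and [17] for measure-valued solutions of the Euler equations. It uses infinitely many refinements, however.

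This paper answers the question in every dimension, for every continuous non-affine flux. Bounded weak solutions in a box, and in particular entropy solutions, are limits of exact piecewise constant solutions with finitely many polyhedral pieces (Theorem 2.1). The approximating solutions are pointwise limits of deep networks of polynomial size. For solutions of bounded variation, this gives an a priori bound for the LSNN functional that does not depend on the mesh (Theorem 3.1). To our knowledge, neither result was known for general fluxes in two or more dimensions.

The proof has two parts. First, we construct a polyhedral function that violates the jump condition only on a set of small *area*. It consists of nested laminates, whose interfaces are corrugated so that neighboring laminates meet without a transition layer. Second, we remove the remaining violations in a single step. We follow the flow lines of the space-time flux, taken relative to the lowest state, and fill every line that meets a bad front with that state. Laminates come from convex integration, and the corrugations are modeled on the correctors of homogenization theory. The second part uses a finite version of Smirnov's decomposition of vector fields into curves [16].

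Other analyses of neural networks for HCLs concern different functionals. The failure of the pointwise residual at shocks is studied in [5, 9]. Losses with entropy terms are analyzed in [4, 8, 14], and [19] treats the flux as an independent unknown. The approximation results of [7] impose no condition on the residual. As in that work, we bound the size of a network by letting it emulate an algorithm.

Sections 2 and 3 state the results. Section 4 removes defective fronts, Section 5 constructs functions with small defect, and Section 6 completes the proofs. Two technical lemmas are proved in the Appendix.

## 2. Problem Formulation

Let $d\ge1$, $n=d+1$, $z=(x,t)$ and $\Omega=(0,1)^n$. Any space-time box reduces to $\Omega$ by scaling. Fix $I=[a,b]$. **Throughout the paper, $\tilde{\mathbf f}:I\to\mathbb R^d$ is continuous and not affine.** With $\mathbf f(k)=(\tilde{\mathbf f}(k),k)$, the conservation law is
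$$
\operatorname{div}\mathbf f(u)=u_t+\nabla_x\cdot\tilde{\mathbf f}(u)=0\quad\text{in }\Omega. \tag{2.1}
$$

A *weak solution* is a measurable function $u:\Omega\to I$ satisfying (2.1) in distributions. A *measure-valued solution* is a measurable family $\nu=(\nu_z)$ of probability measures on $I$ with $\operatorname{div}\langle\nu,\mathbf f\rangle=0$. A sequence $w_j$ *generates* $\nu$ if $\psi(w_j)\to\langle\nu,\psi\rangle$ weakly-$*$ in $L^\infty(\Omega)$ for all $\psi\in C(I)$.

A family of $m\ge1$ hyperplanes cuts a fixed cube into at most $Cm^n$ open convex *cells*. Their relatively open faces of dimension $n-1$ are called *facets* and have total area at most $Cm$. A function has *order $m$* if it is affine on each cell of a family of at most $m$ hyperplanes. It need not be continuous. It is *polyhedral* if it is constant on each cell, with values in $I$.

An interior facet with normal $\mathbf n$ is *defective* for a polyhedral function $w$ if the Rankine–Hugoniot condition
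$$
\big(\mathbf f(w^+)-\mathbf f(w^-)\big)\cdot\mathbf n=0 \tag{2.2}
$$
fails there. Let $\mathcal D(w)$ be the total area of the defective facets. Then $w$ is a weak solution exactly when $\mathcal D(w)=0$, and in that case we call it a *polyhedral solution*.

**Theorem 2.1.**

*(a) Every weak solution is the limit in $L^2(\Omega)$ of a sequence of polyhedral solutions.*

*(b) Every measure-valued solution is generated by a sequence of polyhedral solutions.*

**Remark 2.2.** Part (b) fails for affine fluxes. Weak solutions are then constant along a fixed direction, whereas for a measure-valued solution only the mean has to be.

Below, $C$ and $c$ denote positive constants depending on $d$, $I$ and $\mathbf f$, and $\kappa$ denotes an exponent depending only on $d$. They may change from line to line, and they may also depend on the number $r$ of moments introduced in Section 5. We write $\|\cdot\|_{0,S}$ for the $L^2(S)$ norm.

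## 3. Least-Squares Neural Network Method

An *architecture* is the set of fully connected ReLU networks $\mathbb R^n\to\mathbb R$ with given hidden-layer widths. Let $\mathcal M_N$ have $W$ hidden layers of $W$ neurons, where $W$ is the largest integer for which there are at most $N$ parameters.

Let $\mathcal T$ be a finite partition of $\Omega$ into convex polytopes, and let $g$ be given on a measurable set $\Gamma_-\subset\partial\Omega$. Define
$$
\mathcal R_{\mathcal T}(v)=\sum_{K\in\mathcal T}|K|\left(\frac1{|K|}\int_{\partial K}\mathbf f(v)\cdot\mathbf n\,dS\right)^2,
\qquad
\mathcal L_{\mathcal T}(v;g)=\mathcal R_{\mathcal T}(v)+\|v-g\|_{0,\Gamma_-}^2 .
$$
Up to the choice of weights, this is the functional of [3] with exact surface integrals.

Suppose that $\mathcal T$ is a uniform mesh of cubes of side $h$. We then write $\mathcal R_{\mathcal T}^{\hat m}$ for the residual computed by the composite midpoint or trapezoidal rule, with $\hat m$ subintervals in each direction of each face. This corresponds to the discrete divergence operator of [3].

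**Theorem 3.1.** *There are $\gamma=\gamma(d)>0$ and $C$ such that the following holds for $N\ge C$. Let $u\in BV(\Omega)$ be a weak solution with trace $g$ on $\Gamma_-$, and set*
$$
E_N=C\big(1+|Du|(\Omega)\big)N^{-\gamma},\qquad
B_N=C\,|Du|\big(\{z\in\Omega:\operatorname{dist}(z,\Gamma_-)<N^{-\gamma}\}\big).
$$
*For every partition $\mathcal T$ there is a sequence $v_\lambda\in\mathcal M_N$, with values in $I$, such that as $\lambda\to\infty$*
$$
\mathcal R_{\mathcal T}(v_\lambda)\to0,\qquad
\limsup\|v_\lambda-u\|_{0,\Omega}^2\le E_N,\qquad
\limsup\mathcal L_{\mathcal T}(v_\lambda;g)\le E_N+B_N. \tag{3.1}
$$
*If $\mathcal T$ is uniform, then also*
$$
\limsup\mathcal R^{\hat m}_{\mathcal T}(v_\lambda)\le \frac{C_N}{h\,\hat m^2}, \tag{3.2}
$$
*where $C_N$ is independent of $u$, $h$ and $\hat m$.*

*The same conclusions hold for an architecture with two hidden layers whose size depends only on $d$ and $N$. No polynomial bound on that size is claimed.*

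The term $B_N$ always tends to zero. Suppose, for example, that the flux is Lipschitz, that $u$ is the restriction to $\Omega$ of the entropy solution with data of bounded variation on $\mathbb R^d$, and that $\Gamma_-$ is the initial face. Then $|Du|(\{t<s\})=O(s)$ by the standard estimates [10, 11], so $B_N=O(N^{-\gamma})$.

The next theorem shows that exact fronts cannot be avoided. Call $w$ a *mesh limit* of an architecture $\mathcal M$ if there are $I$-valued networks $v_j\in\mathcal M$ and uniform meshes $\mathcal T_j$ with sizes $h_j\to0$ such that
$$
v_j\to w\ \text{ in }L^2(\Omega),\qquad \mathcal R_{\mathcal T_j}(v_j)\to0 .
$$

**Theorem 3.2.** *Every mesh limit is a weak solution of finite order. Every polyhedral solution is a mesh limit of an architecture with two hidden layers. Consequently, the $L^2$ closure of the set of mesh limits of all architectures is exactly the set of weak solutions.*

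## 4. Removal of Defective Fronts

**Lemma 4.1.** *Let $w$ be polyhedral of order $m$ on $\Omega$, and let $L\ge1$ be an integer. There is a polyhedral solution $w^*$, of order bounded in terms of $d$, $m$ and $L$, such that*
$$
\|w^*-w\|_{L^1(\Omega)}\le C\big(\mathcal D(w)+m/L\big). \tag{4.1}
$$

*Proof.* Set $\mathbf b=\mathbf f(w)-\mathbf f(a)$. Its time component is $w-a\ge0$, and it vanishes where $w=a$. Call a cell $P$ *active* if $w>a$ on $P$.

A *segment* is a nonempty intersection of an active cell $P$ with a line parallel to $\mathbf b|_P$, oriented by $\mathbf b|_P$. Time increases strictly along a segment. A segment is *regular* if both its endpoints lie in facets, and it then crosses these facets transversally.

Suppose that a segment ends in an interior facet that is not defective. By (2.2), $\mathbf b\cdot\mathbf n$ has the same nonzero value on the other side. Hence exactly one segment begins at that point, and we call it the *successor*. A *path* is a sequence of successive regular segments, and its *length* is their number. A path is *complete* if it begins and ends on $\partial\Omega$. A segment belongs to at most one complete path and occurs in it only once.

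Let $E$ be the union of the segments of all complete paths of length at most $L$. Define
$$
w^*=w\ \text{ on }E,\qquad w^*=a\ \text{ elsewhere}. \tag{4.2}
$$

*The function $w^*$ is a polyhedral solution.* Group the paths according to the sequence of cells and facets that they visit. The number of groups is bounded in terms of $d$, $m$ and $L$. Within a group, the passage from one facet to the next is affine and injective. The starting points therefore form a relatively open convex polytope, and the paths sweep out a chain of convex polytopes.

The field $\mathbf b$ is tangent to the lateral faces of this chain. Its normal component is continuous across the sections between consecutive polytopes, and the two end sections lie in $\partial\Omega$. Thus the restriction of $\mathbf b$ to the chain, extended by zero, is divergence free in $\Omega$. All these polytopes are disjoint, so $\mathbf f(w^*)=\mathbf f(a)+\mathbf b\,1_E$ is divergence free.

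*The estimate.* Give the set of segments the flux measure $\sigma$, which equals $|\mathbf b\cdot\mathbf n|\,dS$ at either endpoint. Its total mass is at most $Cm$. For a measurable family $\mathcal F$ of segments, Fubini's theorem gives
$$
\int_{\bigcup\mathcal F}(w-a)\,dz=\int_{\mathcal F}\Delta t\,d\sigma, \tag{4.3}
$$
where $\Delta t$ is the increase of time along a segment. The successor map $R$ is injective and preserves $\sigma$ by (2.2). The segments that are not regular, with all their iterated images and preimages, form a null set, which we discard.

Let $\mathcal F_\infty$ be the set of segments with infinitely many successors. Then $R\mathcal F_\infty\subset\mathcal F_\infty$, and both sets have the same finite measure. If $t_0$ denotes the starting time of a segment, it follows that
$$
\int_{\mathcal F_\infty}(t_0\circ R-t_0)\,d\sigma=0 .
$$
The integrand is positive, so $\mathcal F_\infty$ is null. The same argument applies backward. Almost every segment therefore lies in a finite maximal path.

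Measure the maximal paths by the $\sigma$-measure of their first segments, or equivalently of their last segments. The integral of the length is at most $Cm$, so the paths longer than $L$ have measure at most $Cm/L$. A maximal path that is not complete begins or ends on a defective facet, and such paths have measure at most $C\mathcal D(w)$. Time increases by at most $1$ along a path, so (4.3) gives (4.1). $\square$

We say that an architecture *realizes* a polyhedral function $w$ if it contains $I$-valued networks $v_\lambda$ such that, at each point of each cell, $v_\lambda(z)=w(z)$ for all large $\lambda$.

The function $w^*$ may have exponentially many cells. However, membership in $E$ can be decided by following a single path. This gives part (b) of the next lemma, which is proved in the Appendix.

**Lemma 4.2.**

*(a) A polyhedral function of order $m$ is realized by an architecture with two hidden layers that depends only on $d$ and $m$.*

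*(b) The function $w^*$ in (4.2) is realized by $\mathcal M_N$ whenever $N\ge C(Lm)^\kappa$.*

## 5. Polyhedral Functions with Small Defect

Let $\nu$ be a measure-valued solution. Let $z_c$ be the center of $\Omega$, and let $\varrho$ be a smooth probability density supported in the unit ball. For small $\varepsilon$, define on the $\varepsilon$-neighborhood of $\Omega$
$$
\nu^\varepsilon_z=\int\nu_{z_c+(1-4\varepsilon)(z-z_c)+\varepsilon y}\ \varrho(y)\,dy .
$$
This is again a measure-valued solution. For $\psi\in C(I)$, the function $\langle\nu^\varepsilon,\psi\rangle$ is smooth, with gradient at most $C\|\psi\|_\infty/\varepsilon$.

**Proposition 5.1.** *Fix an integer $r\ge2$. For $0<\varepsilon\le c$ there is a polyhedral function $w$ on $\Omega$, of order at most $\varepsilon^{-\kappa}$, such that $\mathcal D(w)\le C\varepsilon$ and*
$$
\left|\int_\Omega\varphi\,\big(w^j-\langle\nu^\varepsilon,k^j\rangle\big)\,dz\right|
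\le C\big(\varepsilon\|\varphi\|_\infty+\varepsilon^3\operatorname{Lip}\varphi\big) \tag{5.1}
$$
*for $1\le j\le r$ and all Lipschitz functions $\varphi$.*

The proof occupies the rest of this section.

### 5.1. Piecewise Constant Mean Flux

Let $\mathbb V$ be the span of the vectors $\mathbf f(k)-\mathbf f(a)$, $k\in I$. Its dimension $n'$ is at least $2$, because the flux is not affine. Choose orthonormal coordinates $\zeta_1,\dots,\zeta_n$ whose first $n'$ axes span $\mathbb V$, and set
$$
H=\varepsilon^3,\qquad \delta=\varepsilon^3H^n .
$$

Cut space by the hyperplanes $\{l\in H\mathbb Z\}$, where $l$ ranges over the linear forms $\zeta_i$ for $i\le n$ and $\zeta_i-\zeta_j$ for $i<j\le n'$. Each piece is the product of a simplex of the Kuhn triangulation of $\mathbb V$ and a cube in $\mathbb V^\perp$. The $O(H^{-n})$ pieces that meet $\Omega$ are called *elements*. Two elements are *neighbors* if they share a facet. Color the elements white and black according to the parity of $\sum_l\lfloor l/H\rfloor$. Neighbors then have different colors.

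A *mixture* is a list of states $k_1,\dots,k_J\in I$, with repetitions allowed, and positive weights $\mu_i$ of sum one. Its *tail means* are
$$
\mathbf V^j=\frac{\sum_{i\ge j}\mu_i\,\mathbf f(k_i)}{\sum_{i\ge j}\mu_i},
$$
and its *mean* is $\mathbf V=\mathbf V^1$. It is *$\delta$-separated* from a set $\mathcal C\subset\mathbb R^n$ if $|\mathbf V^j-\mathbf c|\ge\delta$ for all $j<J$ and all $\mathbf c\in\mathcal C$.

**Lemma 5.2.** *Each element $G$ can be given a mixture, of length $J\le2n+r+3$ and mean $\mathbf V_G$, with the following properties.*

*(a) $(\mathbf V_G-\mathbf V_{G'})\cdot\mathbf n=0$ on the common facet of any neighbors $G$ and $G'$.*

*(b) $\big|\sum_i\mu_ik_i^j-\langle\nu^\varepsilon_z,k^j\rangle\big|\le C\varepsilon$ for $z\in G$ and $1\le j\le r$.*

*(c) The mixture is $\delta$-separated from the set $\mathcal C_G$ that consists of the means of the neighbors of $G$ and the vectors $\mathbf f(k)$, where $k$ is a state of $G$ or of a neighbor.*

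*Proof.* The field $\langle\nu^\varepsilon,\mathbf f\rangle-\mathbf f(a)$ takes values in $\mathbb V$, so it is divergence free on every slice parallel to $\mathbb V$. Take the slice through the barycenter $z_G$ of $G$. The fluxes of the field through the $n'+1$ facets of the simplex sum to zero. Hence there is a unique constant vector $\overline{\mathbf V}_G-\mathbf f(a)\in\mathbb V$ with the same fluxes. This is the lowest-order Raviart–Thomas interpolant [15]. It reproduces constants, so by scaling
$$
|\overline{\mathbf V}_G-\langle\nu^\varepsilon_{z_G},\mathbf f\rangle|\le CH/\varepsilon=C\varepsilon^2 .
$$
The vectors $\overline{\mathbf V}_G$ satisfy (a). For facets with normal in $\mathbb V$ this holds by construction, and for facets with normal in $\mathbb V^\perp$ it is automatic.

For each form $l$, choose a unit vector $\mathbf e_l\in\mathbb V\cap\ker l$. This is possible since $n'\ge2$. Put
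$$
\mathbf Z_G=\mathbf Z_0+\sum_l(-1)^{\lfloor l(z_G)/H\rfloor}\mathbf e_l,
$$
where the constant $\mathbf Z_0\in\mathbb V$ is large enough that $|\mathbf Z_G|\ge1$. Between neighbors, the jump of $\mathbf Z$ is tangential and has length $2$.

Fix states $s_0=a,\ s_1=b,\ s_2,\dots,s_{n'}$ whose fluxes are the vertices of a nondegenerate simplex in $\mathbf f(a)+\mathbb V$. Let $\mathbf Y$ be its barycenter. For a parameter $\alpha\in(0,\varepsilon^2)$, the same for all elements, define
$$
\mathbf V_G=(1-\varepsilon)\overline{\mathbf V}_G+\varepsilon\mathbf Y+\alpha\mathbf Z_G .
$$
These vectors satisfy (a), and
$$
\mathbf V_G=(1-\varepsilon)\langle\nu^\varepsilon_{z_G},\mathbf f\rangle+\varepsilon\mathbf Y_G
\quad\text{with}\quad \mathbf Y_G\in\mathbf f(a)+\mathbb V,\quad |\mathbf Y_G-\mathbf Y|\le C\varepsilon .
$$
By Carathéodory's theorem, some probability measure with at most $n+r+1$ atoms gives the same integrals of $\mathbf f,k,\dots,k^r$ as $\nu^\varepsilon_{z_G}$. Combine its weights, multiplied by $1-\varepsilon$, with the barycentric coordinates of $\mathbf Y_G$, multiplied by $\varepsilon$. This gives a mixture with mean $\mathbf V_G$ that satisfies (b). Each $s_i$ has weight at least $c\varepsilon$, and the states do not depend on $\alpha$.

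It remains to arrange (c). Each of the $O(H^{-n})$ conditions $|\mathbf V_G-\mathbf c|\ge\delta$, $\mathbf c\in\mathcal C_G$, excludes an interval of values of $\alpha$ of length at most $2\delta$. The total excluded length is at most $C\varepsilon^3<\varepsilon^2$. Fix an admissible $\alpha$. This settles the case $j=1$.

For the other tails, split the weight $\bar\mu$ of $s_1=b$ into $\bar\mu-\beta$ and $\beta$, where $0<\beta<\bar\mu$. Put the first copy of $b$ at the beginning of the list. End the list with $s_0=a$, followed by the second copy of $b$. For $2\le j<J$, the time component of $\mathbf V^j$ is
$$
b-\frac{\sum_{j\le i<J}\mu_i(b-k_i)}{\beta+\sum_{j\le i<J}\mu_i}.
$$
Its derivative in $\beta$ is at least $c\varepsilon$. The remaining conditions in (c) therefore exclude values of $\beta$ of total measure at most $C\delta/\varepsilon<\bar\mu$. The choice of $\beta$ changes no mean and no state, so it can be made separately in each element. $\square$

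### 5.2. One Element

In this subsection all functions are defined on $Q=(-1,2)^n$, which contains every element. For a function $\theta$ of finite order, $\nabla\theta$ is its gradient inside the cells, and
$$
\mathcal J(\theta)=\int_{\text{interior facets}}|\theta^+-\theta^-|\,dS .
$$
We first estimate the cost of switching between two functions along level sets of $\theta$.

**Lemma 5.3.** *Let $w_1,w_2$ be polyhedral, let $\theta$ have finite order, and put*
$$
X=\{(\mathbf f(w_1)-\mathbf f(w_2))\cdot\nabla\theta\ne0\}.
$$
*There is a function $\omega\ge0$ on $\mathbb R$ with*
$$
\int_{\mathbb R}\omega(s)\,ds=\int_X|\nabla\theta|\,dz+\mathcal J(\theta) \tag{5.2}
$$
*that has the following property. Let the levels $s_1,\dots,s_p$ avoid a finite exceptional set. Let $w$ equal $w_1$ or $w_2$, according to the component of $\mathbb R\setminus\{s_1,\dots,s_p\}$ that contains $\theta(z)$. Then*
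$$
\mathcal D(w)\le\mathcal D(w_1)+\mathcal D(w_2)+\sum_i\omega(s_i).
$$
*The order of $w$ is bounded by a polynomial in $p$ and the orders of $w_1,w_2,\theta$.*

*Proof.* Use the union of the three families of hyperplanes, and exclude the values that $\theta$ takes on cells where it is constant. Let $\omega(s)$ be the area of $X\cap\{\theta=s\}$ plus the area of those points of interior facets at which $s$ lies between $\theta^-$ and $\theta^+$, endpoints included. The coarea formula and Fubini's theorem give (5.2).

Inside a cell, a new front has normal parallel to $\nabla\theta$, so it satisfies (2.2) unless the cell lies in $X$. At a point of an old facet where no $s_i$ lies between the traces of $\theta$, the same function $w_1$ or $w_2$ is used on both sides. This proves the estimate. Each cell contributes at most $p$ new hyperplanes. $\square$

To use this lemma, we need level functions that are constant along the difference of the two fluxes. The next lemma builds a microstructure for a mixture together with such functions. Its proof is in the Appendix.

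**Lemma 5.4.** *Consider a mixture of length $J$ and mean $\mathbf V$. Suppose that it is $\delta$-separated from a finite set $\mathcal C$ that contains all $\mathbf f(k_i)$. Let $0<\eta\le\delta\le\delta_0$, where $\delta_0$ depends only on $d,\mathbf f,J$ and the cardinality of $\mathcal C$. Then there is a polyhedral function $w$, with values among the $k_i$, such that:*

*(a) $\mathcal D(w)\le\eta$.*

*(b) For every convex set $G\subset Q$ and every $\psi:I\to[-1,1]$,*
$$
\Big|\int_G\psi(w)\,dz-|G|\sum_i\mu_i\psi(k_i)\Big|\le\eta .
$$

*(c) For every $\mathbf c\in\mathcal C$ and every $\mathbf p\perp\mathbf V-\mathbf c$, there is a function $q$ of finite order, called a corrector for $(\mathbf c,\mathbf p)$, with*
$$
\|q\|_\infty+\mathcal J(q)\le\eta|\mathbf p|,\qquad |\mathbf p+\nabla q|\le\delta^{-2J}|\mathbf p|,
$$
*and such that*
$$
(\mathbf f(w)-\mathbf c)\cdot(\mathbf p+\nabla q)=0\quad\text{outside a set of measure at most }\eta. \tag{5.3}
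$$

*The function $w$ and each corrector have order at most $\eta^{-\kappa}$, where $\kappa$ depends only on $d$ and $J$.*

It is essential that the gradient bound in (c) does not depend on $\eta$.

### 5.3. Joining the Elements

*Proof of Proposition 5.1.* Set
$$
\Lambda=\delta^{-2(2n+r+3)},\qquad \ell=\varepsilon H^n,\qquad \eta_1=\delta\ell^2/\Lambda^2 .
$$
For each white element $G$, apply Lemma 5.4 with $\mathcal C=\mathcal C_G$ and tolerance $\eta_1$. Call the result $w_G$. Let $M=\eta_1^{-\kappa}$ bound the number of cells determined jointly by such a $w_G$ and any one of its correctors. For black elements, use the smaller tolerance $\eta_2=\eta_1/(M\Lambda)$. All these parameters are powers of $\varepsilon$, with exponents depending only on $d$ and $r$.

*A level function for each facet.* Let $\Sigma$ be the facet between a white element $G$ and a black element $G'$. Let $\mathbf n$ be its unit normal pointing into $G'$, and put $\theta_0(z)=\mathbf n\cdot(z-z_\Sigma)$ with $z_\Sigma\in\Sigma$.

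By Lemma 5.2(a), $w_G$ has a corrector $q$ for $(\mathbf V_{G'},\mathbf n)$. The function $\theta_1=\theta_0+q$ satisfies
$$
(\mathbf f(w_G)-\mathbf V_{G'})\cdot\nabla\theta_1=0 \tag{5.4}
$$
on all joint cells of $w_G$ and $q$, except for cells of total measure at most $\eta_1$.

On a cell $P$ where (5.4) holds, the vectors $\mathbf c=\mathbf f(w_G)$ and $\mathbf p=\nabla\theta_1$ are constant. They satisfy $\mathbf c\in\mathcal C_{G'}$, $\mathbf p\perp\mathbf V_{G'}-\mathbf c$ and $|\mathbf p|\le\Lambda$. Let $q_P$ be a corrector of $w_{G'}$ for this pair, and define
$$
\theta=\theta_1+\sum_P1_P\,q_P .
$$
Each $P$ is convex and so has bounded perimeter. Hence
$$
\|\theta-\theta_0\|_\infty\le2\eta_1,\qquad
\mathcal J(\theta)\le\eta_1+CM\Lambda\eta_2\le C\eta_1,\qquad
|\nabla\theta|\le\Lambda^2 .
$$
Moreover, $(\mathbf f(w_{G'})-\mathbf f(w_G))\cdot\nabla\theta=0$ outside a set of measure at most $\eta_1+M\eta_2\le2\eta_1$. By (5.2), there is a non-exceptional level $s\in(-\ell/2,\ell/2)$ with
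$$
\omega(s)\le C\Lambda^2\eta_1/\ell\le C\ell .
$$

*Definition of $w$.* Let $\Sigma^\circ$ be the set of points of $\Sigma$ at distance more than $C_0\ell$ from its relative boundary, and put $U_\Sigma=\Sigma^\circ+(-\ell,\ell)\mathbf n$. The elements have finitely many shapes. For a suitable $C_0=C_0(n)$, the prisms $U_\Sigma$ are therefore pairwise disjoint, and $U_\Sigma\subset G\cup\Sigma\cup G'$.

In $U_\Sigma$, set $w=w_G$ where $\theta<s$ and $w=w_{G'}$ where $\theta>s$. Outside the prisms, set $w=w_G$ in each element $G$. Since $2\eta_1<\ell/2$, the two definitions agree near the bases of each prism. The order of $w$ is at most $\varepsilon^{-\kappa}$.

*The defect.* Each function $w_G$ contributes at most $\eta_1$ to $\mathcal D(w)$, and each switch contributes at most $\omega(s)\le C\ell$. All other defective facets lie in the sets $\Sigma\setminus\Sigma^\circ$ or in the lateral boundaries of the prisms. These have area at most $C\ell$ for each $\Sigma$. Thus $\mathcal D(w)\le CH^{-n}\ell=C\varepsilon$.

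*The moments.* The prisms occupy volume at most $C\ell$ in each element. Lemmas 5.2(b) and 5.4(b) give
$$
\Big|\int_{G\cap\Omega}\big(w^j-\langle\nu^\varepsilon,k^j\rangle\big)\,dz\Big|\le C(\ell+\varepsilon H^n)\le C\varepsilon H^n .
$$
On each element, replace $\varphi$ by one of its values, with an error at most $CH\operatorname{Lip}\varphi$. Summation over the elements proves (5.1). $\square$

## 6. Proofs of the Main Results

*Proof of Theorem 2.1.* Take $w$ from Proposition 5.1, of order $m\le\varepsilon^{-\kappa}$, and apply Lemma 4.1 with $L=\lceil m/\varepsilon\rceil$. We obtain a polyhedral solution $w^*$ with $\|w^*-w\|_{L^1}\le C\varepsilon$. It also satisfies (5.1).

For each $j$, $\langle\nu^\varepsilon,k^j\rangle\to\langle\nu,k^j\rangle$ in $L^1(\Omega)$ as $\varepsilon\to0$. Let $r\to\infty$, and choose $\varepsilon=\varepsilon_r$ so small that $C\varepsilon_r\to0$ for the constant $C=C(r)$ in (5.1). Polynomials are dense in $C(I)$, so the resulting sequence generates $\nu$. This proves (b).

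For (a), take $\nu_z=\delta_{u(z)}$ and $r=2$. Put
$$
u_\varepsilon=\langle\nu^\varepsilon,k\rangle,\qquad
e(\varepsilon)=\int_\Omega\big\langle\nu^\varepsilon_z,(k-u(z))^2\big\rangle\,dz .
$$
Apply (5.1) with $(j,\varphi)=(2,1)$ and $(j,\varphi)=(1,u_\varepsilon)$. This gives
$$
\|w^*-u_\varepsilon\|_{0,\Omega}^2
\le\int_\Omega\big(\langle\nu^\varepsilon,k^2\rangle-u_\varepsilon^2\big)\,dz+C\varepsilon
=e(\varepsilon)-\|u_\varepsilon-u\|_{0,\Omega}^2+C\varepsilon .
$$
Therefore
$$
\|w^*-u\|_{0,\Omega}^2\le2e(\varepsilon)+C\varepsilon. \tag{6.1}
$$
Translations and dilations are continuous in $L^2$, so $e(\varepsilon)\to0$. $\square$

*Proof of Theorem 3.1.* We use the standard approximation and trace properties of $BV$ functions [1]. Since $u$ is bounded, $e(\varepsilon)\le C\varepsilon|Du|(\Omega)$. By (6.1),
$$
\|w^*-u\|_{0,\Omega}^2\le C\varepsilon\big(1+|Du|(\Omega)\big).
$$
By Lemma 4.2(b), $\mathcal M_N$ realizes $w^*$ if $N\ge\varepsilon^{-\kappa}$. Fix this $\kappa$, and take
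$$
\varepsilon=N^{-1/\kappa},\qquad \gamma=\frac1{2\kappa},\qquad s=\frac{\sqrt\varepsilon}{n}.
$$

For $|y|_\infty<s/4$, the map $A_y(z)=z_c+(1-s)(z-z_c)+y$ sends $\overline\Omega$ into $\Omega$. The function $w^*\circ A_y$ is a polyhedral solution, and
$$
\|w^*\circ A_y-u\|_{0,\Omega}^2\le C\|w^*-u\|_{0,\Omega}^2+Cs|Du|(\Omega)\le E_N .
$$
By Fubini's theorem, the mean over $y$ of $\|(w^*-u)\circ A_y\|_{0,\partial\Omega}^2$ is at most $Cs^{-1}\|w^*-u\|_{0,\Omega}^2$. For almost every $y$ we also have
$$
\int_{\Gamma_-}|u\circ A_y-g|\,dS\le C|Du|\big(\{\operatorname{dist}(\cdot,\Gamma_-)<\sqrt\varepsilon\}\big).
$$
For smooth $u$, this follows by integrating along the segments from $z$ to $A_yz$. They have length less than $\sqrt\varepsilon$ and are uniformly transversal to the face containing $z$. Strict approximation extends the estimate to $BV$.

Hence $\|w^*\circ A_y-g\|_{0,\Gamma_-}^2\le E_N+B_N$ for a set of $y$ of positive measure. Choose such a $y$ for which no face of $\mathcal T$ lies in a hyperplane of $w^*\circ A_y$.

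Compose the networks that realize $w^*$ with $A_y$, and call the results $v_\lambda$. This does not change the architecture. The $v_\lambda$ converge boundedly to $w^*\circ A_y$, almost everywhere in $\Omega$ and on every face of $\mathcal T$. The net flux of $w^*\circ A_y$ out of each $K$ vanishes by (2.2). Dominated convergence proves (3.1).

For (3.2), let $m^*$ be the order of $w^*$. It is bounded in terms of $d$ and $N$. Let $m_K$ be the number of hyperplanes of $w^*\circ A_y$ that meet $\overline K$. Each of them meets at most $C\hat m^{d-1}$ closed quadrature subcubes of a face of $K$. On every other subcube, the quadrature is exact in the limit $\lambda\to\infty$. The limiting error in the net flux is thus at most $Cm_Kh^d/\hat m$. Since $\sum_Km_K\le Cm^*h^{-d}$,
$$
\limsup\mathcal R^{\hat m}_{\mathcal T}(v_\lambda)
\le C\,\frac{h^{d-1}}{\hat m^2}\sum_Km_K^2\le\frac{C(m^*)^2}{h\,\hat m^2}.
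$$
For two hidden layers, use Lemma 4.2(a) in place of Lemma 4.2(b). $\square$

*Proof of Theorem 3.2.* Let $v_j\to w$ be as in the definition of a mesh limit. A fixed architecture has finitely many activation patterns, so the orders of the $v_j$ are bounded. Pass to a subsequence along which their hyperplanes converge. On every compact convex subset of a limiting cell, $v_j$ is affine for large $j$. Hence $w$ has finite order.

Let $\varphi\in C_c^\infty(\Omega)$, and let $z_K$ be the center of $K$. The sum
$$
\sum_K\varphi(z_K)\int_{\partial K}\mathbf f(v_j)\cdot\mathbf n\,dS
$$
is at most $\|\varphi\|_\infty\mathcal R_{\mathcal T_j}(v_j)^{1/2}$ in absolute value, so it tends to zero. By summation by parts, it equals
$$
-\sum_{i=1}^n\int_\Omega f_i\big(v_j^{(i)}\big)\,\partial_i\varphi\,dz+O(h_j),
$$
where $v_j^{(i)}$ is $v_j$ evaluated with $z_i$ rounded down to $h_j\mathbb Z$. The $v_j$ are bounded and have bounded order, so their variation along coordinate lines is uniformly bounded. Thus $\|v_j^{(i)}-v_j\|_{L^1}=O(h_j)$. Passing to the limit shows that $w$ is a weak solution.

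Conversely, let $w$ be a polyhedral solution, and realize it by Lemma 4.2(a). On the $j$th mesh, compose with a generic $A_y$ as in the preceding proof, with $s=s_j\to0$, and take $\lambda$ large. This shows that $w$ is a mesh limit. The last assertion follows from Theorem 2.1(a), since the set of weak solutions is closed in $L^2(\Omega)$. $\square$

## 7. Discussion and Conclusion

For a continuous non-affine flux, exact weak solutions with finitely many flat fronts are dense among bounded weak solutions in a box, in every dimension. This justifies a basic premise of the LSNN method. For a solution of bounded variation, the size of the network can be chosen from the desired accuracy alone, and refining the mesh does not force it to grow. With composite quadrature, it suffices that $h\hat m^2\to\infty$.

The results have several limitations. The exponent $\gamma$ given by the proof is very small, so Theorem 3.1 does not explain the small networks that succeed in the experiments of [3]. The polynomial bound requires growing depth, and the weights are not bounded uniformly in the mesh. Unlike one-dimensional front tracking, the construction gives no uniform bound on the total variation, and it may create strong fronts that are not entropy admissible.

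The theorems also treat all weak solutions alike. By Theorem 3.2, a vanishing discrete residual does not distinguish the entropy solution, although the networks are continuous. Whether entropy solutions can be approximated by polyhedral solutions whose inadmissible fronts are uniformly weak remains open. So does the case of systems, where Lemma 4.1 has no evident analogue.

## References

1. L. Ambrosio, N. Fusco and D. Pallara, *Functions of Bounded Variation and Free Discontinuity Problems*, Oxford University Press, 2000.
2. Z. Cai, J. Chen and M. Liu, Least-squares ReLU neural network (LSNN) method for scalar nonlinear hyperbolic conservation law, arXiv:2105.11627.
3. Z. Cai, J. Chen and M. Liu, Least-squares neural network (LSNN) method for scalar nonlinear hyperbolic conservation laws: discrete divergence operator, arXiv:2110.10895.
4. J. Cao, B. Li and H. Li, A neural network method for scalar conservation laws with convergence rates for shock waves, arXiv:2604.27458.
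5. A. Chaumet and J. Giesselmann, Improving weak PINNs for hyperbolic conservation laws: dual norm computation, boundary conditions and systems, arXiv:2211.12393.
6. C. M. Dafermos, Polygonal approximations of solutions of the initial value problem for a conservation law, *J. Math. Anal. Appl.* 38 (1972), 33–41.
7. T. De Ryck and S. Mishra, Error analysis for deep neural network approximations of parametric hyperbolic conservation laws, arXiv:2207.07362.
8. T. De Ryck, S. Mishra and R. Molinaro, wPINNs: weak physics informed neural networks for approximating entropy solutions of hyperbolic conservation laws, arXiv:2207.08483.
9. C. Esteve-Yagüe, R. Tsai and S. Osher, When does least-squares residual minimization solve a differential equation?, arXiv:2609.35716.
10. H. Holden and N. H. Risebro, *Front Tracking for Hyperbolic Conservation Laws*, 2nd ed., Springer, 2015.
11. S. N. Kružkov, First order quasilinear equations in several independent variables, *Math. USSR-Sb.* 10 (1970), 217–243.
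12. W. B. Lindquist, The scalar Riemann problem in two spatial dimensions: piecewise smoothness of solutions and its breakdown, *SIAM J. Math. Anal.* 17 (1986).
13. S. Müller and V. Šverák, Convex integration for Lipschitz mappings and counterexamples to regularity, *Ann. of Math.* 157 (2003), 715–742.
14. I. Oubarka, I. Kissami, M. Boubekeur, F. Benkhaldoun, A. Madrane and Z. Saadi, Weak and entropy physics-informed neural networks for conservation laws, arXiv:2603.24819.
15. P.-A. Raviart and J.-M. Thomas, A mixed finite element method for 2nd order elliptic problems, Lecture Notes in Math. 606, Springer, 1977, 292–315.
16. S. K. Smirnov, Decomposition of solenoidal vector charges into elementary solenoids, and the structure of normal one-dimensional flows, *St. Petersburg Math. J.* 5 (1994), 841–867.
17. L. Székelyhidi Jr. and E. Wiedemann, Young measures generated by ideal incompressible fluid flows, *Arch. Ration. Mech. Anal.* 206 (2012), 333–366.
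18. H.-H. Vo and S. Kim, Convex integration for scalar conservation laws in one space dimension, *SIAM J. Math. Anal.* 50 (2018).
19. S. Zhang, FOSLS-deRhaNN: native de Rham neural classes for H(div) and H(curl) with applications to first-order system least-squares neural network methods for partial differential equations, arXiv:2610.08016.

## Appendix

### Proof of Lemma 4.2

Let $\tau(s)=\max\{s,0\}$.

(a) Each cell $P$ is given in $\Omega$ by $m$ strict affine inequalities $l_i>0$. The function
$$
\chi_{P,\lambda}=\tau\Big(\sum_{i=1}^m\big[\tau(\lambda l_i)-\tau(\lambda l_i-1)\big]-m+1\Big)
$$
takes values in $[0,1]$ and vanishes unless all $l_i>0$. At each point of $P$ it equals $1$ for large $\lambda$. The networks $a+\sum_P(w|_P-a)\chi_{P,\lambda}$ therefore realize $w$.

(b) Consider programs that consist of a fixed sequence of affine operations and selections
$$
\operatorname{sel}(s,y)=\begin{cases}y,&s>0,\\0,&s\le0.\end{cases}
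$$
Replace each selection by the ReLU expression $\max\{-\lambda\tau(s),\min\{y,\lambda\tau(s)\}\}$. For fixed $(s,y)$, this equals $\operatorname{sel}(s,y)$ for all large $\lambda$. By induction over the operations, the modified program gives the exact output at each fixed input for all large $\lambda$.

Stored values pass through a layer by the identity $y=\tau(y)-\tau(-y)$. A program with $S$ operations thus gives networks of width and depth $O(S)$. We clip their output to $I$.

It remains to compute $w^*$ with $S\le CLm^\kappa$ operations. Selections evaluate strict affine inequalities as flags in $\{0,1\}$, and they also evaluate conjunctions of flags. First compute one flag for each cell of $w$, recording whether it contains the input $z$. These flags give $w(z)$.

One forward step is performed as follows. For every active cell $P$ and every facet $\Sigma$ through which $\mathbf b|_P$ leaves $P$, project the current point along $\mathbf b|_P$ onto the hyperplane of $\Sigma$. This is an affine operation. Set the flag of $(P,\Sigma)$ to $1$ if $P$ is the current cell and the projection lies in $\Sigma$. At most one such flag equals $1$. Use these flags to select the new point and to increase a counter.

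If $\Sigma$ is interior and not defective, the cell on its other side becomes the current cell. If $\Sigma\subset\partial\Omega$, record success. In every case but the first, all cell flags become zero and stay zero. One step uses at most $Cm^\kappa$ operations.

Starting from $z$, perform $L$ steps forward and $L$ steps backward, with final counters $n_+$ and $n_-$. Then $z\in E$ exactly when both runs succeed and $n_++n_--1\le L$. One more selection gives (4.2). $\square$

### Proof of Lemma 5.4

We use induction on $J$. Constants may depend on $J$ and on the cardinality of $\mathcal C$. For $J=1$, take $w=k_1$ and $q=0$.

Let $J\ge2$, and write $\mathbf A=\mathbf f(k_1)$, $\mu=\mu_1$ and $\mathbf V'=\mathbf V^2$. Then $\mathbf V=\mu\mathbf A+(1-\mu)\mathbf V'$. Separation implies $\mathbf A\ne\mathbf V'$. Let $\mathbf e$ be the unit vector along $\mathbf A-\mathbf V'$, and let $\Pi$ be the orthogonal projection onto $\mathbf e^\perp$. Choose a unit vector $\xi\perp\mathbf e$ such that
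$$
|\xi\cdot(\mathbf V-\mathbf c)|\ge c\,|\Pi(\mathbf V-\mathbf c)|\qquad\text{for all }\mathbf c\in\mathcal C. \tag{A.1}
$$
Such a vector exists because, for a small constant, each condition excludes only a small fraction of the unit sphere of $\mathbf e^\perp$.

Set $\ell=\eta^4$ and $\eta'=\eta^{2J+6}$. Apply the induction hypothesis, with tolerance $\eta'$, to $k_2,\dots,k_J$ with normalized weights. Call the result $w'$. Since $\xi\perp\mathbf V'-\mathbf A$, the function $w'$ has a corrector $q_0$ for $(\mathbf A,\xi)$.

Let $\chi$ be the indicator of $[0,\mu\ell)+\ell\mathbb Z$. For $s\in(0,\ell)$ define
$$
F=\{\chi(\xi\cdot z+q_0(z)-s)=1\},\qquad F_0=\{\chi(\xi\cdot z-s)=1\}.
$$
Set $w=k_1$ on $F$ and $w=w'$ elsewhere. The set $F_0$ is bounded in $Q$ by $O(1/\ell)$ parallel hyperplanes, and $|q_0|\le\eta'$. Hence
$$
|F\mathbin\triangle F_0|\le C\eta'/\ell. \tag{A.2}
$$

*Proof of (a).* Apply Lemma 5.3 to the functions $k_1$ and $w'$, with $\theta=\xi\cdot z+q_0$. The levels are $s+\ell\mathbb Z$ and $s+\mu\ell+\ell\mathbb Z$, of which only $O(1/\ell)$ are relevant. The average of $\sum\omega(s_i)$ over $s\in(0,\ell)$ equals $2\ell^{-1}\int\omega$. We can therefore fix $s$ so that
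$$
\mathcal D(w)\le\eta'+C\delta^{-2(J-1)}\eta'/\ell\le C\eta^4\le\eta .
$$

*Proof of (b).* The periodic function $\Phi(y)=\int_0^y(\chi-\mu)$ satisfies $|\Phi|\le\ell$, and
$$
1_{F_0}-\mu=\operatorname{div}\big(\Phi(\xi\cdot z-s)\,\xi\big).
$$
Convex subsets of $Q$ have bounded perimeter, so $|G\cap F_0|=\mu|G|+O(\ell)$. The set $G\setminus F_0$ consists of $O(1/\ell)$ convex pieces. Apply the induction hypothesis to each piece and use (A.2). The total error is at most $C(\ell+\eta'/\ell)\le\eta$.

*Proof of (c).* We may assume $|\mathbf p|=1$. Write $\mathbf V-\mathbf c=\alpha\mathbf e+\Pi(\mathbf V-\mathbf c)$. Since $\mathbf p\perp\mathbf V-\mathbf c$, we have $|\alpha|\,|\mathbf p\cdot\mathbf e|\le|\Pi(\mathbf V-\mathbf c)|$.$ $ Therefore
$$
\delta\,|\mathbf p\cdot\mathbf e|\le|\mathbf V-\mathbf c|\,|\mathbf p\cdot\mathbf e|\le2|\Pi(\mathbf V-\mathbf c)| .
$$
By (A.1), there is a number $\rho$ with
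$$
\rho\,\xi\cdot(\mathbf V-\mathbf c)=\mathbf p\cdot(\mathbf A-\mathbf V'),\qquad 1+|\rho|\le C/\delta\le\delta^{-2}.
$$
If $\Pi(\mathbf V-\mathbf c)=0$, then $\mathbf p\cdot\mathbf e=0$ and we take $\rho=0$. Define
$$
\mathbf p_1=\mathbf p-(1-\mu)\rho\,\xi,\qquad \mathbf p_2=\mathbf p+\mu\rho\,\xi .
$$
We have $\mathbf A-\mathbf V=(1-\mu)(\mathbf A-\mathbf V')$ and $\mathbf V'-\mathbf V=-\mu(\mathbf A-\mathbf V')$, and both vectors are orthogonal to $\xi$. It follows that
$$
\mathbf p_1\cdot(\mathbf A-\mathbf c)=0,\qquad \mathbf p_2\cdot(\mathbf V'-\mathbf c)=0. \tag{A.3}
$$

By the second identity, $w'$ has a corrector $q'$ for $(\mathbf c,\mathbf p_2)$. Set
$$
q(z)=-\rho\,\Phi(\xi\cdot z-s)+1_{Q\setminus F_0}(z)\,q'(z).
$$
Then $\mathbf p+\nabla q$ equals $\mathbf p_1$ on $F_0$ and $\mathbf p_2+\nabla q'$ elsewhere. Its length is thus at most $\delta^{-2J}$.

By (A.3), the identity in (5.3) holds on $F\cap F_0$. Outside $F\cup F_0$, it holds except on the exceptional set of $q'$. By (A.2), it fails on a set of measure at most $C\eta'/\ell\le\eta$. Since $\Phi$ is continuous,
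$$
\|q\|_\infty+\mathcal J(q)\le\delta^{-2}\ell+C\delta^{-2}\eta'/\ell\le C\eta^2\le\eta .
$$

Finally, the orders of $w$ and $q$ are bounded by polynomials in $1/\ell$ and the orders of $w'$, $q_0$ and $q'$. They are therefore at most $\eta^{-\kappa}$ with $\kappa=\kappa(d,J)$. This completes the induction. $\square$
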